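# When does least-squares residual minimization solve the multidimensional isentropic Euler equations?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a scalar conservation law, a smooth function with the right initial data and a small strong residual is close to the entropy solution. We show that this safeguard is absent in multidimensional gas dynamics. We consider the isentropic Euler equations on a torus of dimension $d\ge2$, with smooth data without vacuum and any final time. The trial functions are smooth and take the data exactly, but obey no uniform pointwise bound. The infimum of the $L^2$ residual functional is always zero. The $L^1$ limits of its minimizing sequences are exactly the flows that satisfy the continuity equation and conserve total momentum. The rest of the momentum equation is lost, even for a gas initially at rest.

We then impose the continuity equation exactly and weight the momentum residual so that it controls the energy. For $d=2,3$ and $1<\gamma\le1+2/d$, the infimum is still zero, and the limits are exactly the dissipative solutions. In this range, a force arbitrarily small in $L^2$ therefore keeps the flow smooth on any given time interval. In one dimension with $\gamma=3$, by contrast, this second infimum is positive after the breaking time.

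## 1. Introduction

Physics-informed neural networks approximate a compressible flow by making the pointwise residual of the Euler equations small in mean square [15, 19]. The trial functions are smooth, whereas the flow generally develops shocks. Before optimization or sampling can be discussed, one needs to know what exact minimization would produce.

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, $Q=[0,T]\times\mathbb T^d$ and $\gamma>1$. For a density $\rho$ and a momentum $m=\rho u$, the isentropic Euler equations state that

$$
r_1:=\partial_t\rho+\operatorname{div}m,\qquad
r_2:=\partial_tm+\operatorname{div}\mathbb F(\rho,m)
$$

vanish, where $\mathbb F(\rho,m):=m\otimes m/\rho+\rho^\gamma I$. Throughout, we fix smooth data $\rho_0>0$ and $m_0$. The admissible class $\mathcal A$ consists of the smooth pairs on $Q$ with $\rho>0$ that take these data at $t=0$. The standard residual functional is

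$$
J(\rho,m):=\frac12\int_Q\bigl(r_1^2+|r_2|^2\bigr)\,dx\,dt .
$$

Some architectures satisfy the continuity equation identically [20]. We therefore also consider

$$
\mathcal A_0:=\{(\rho,m)\in\mathcal A:\ r_1=0\},\qquad
J_E(\rho,m):=\frac12\int_Q\frac{|r_2|^2}{\rho}\,dx\,dt .
$$

An element of $\mathcal A_0$ is a smooth flow driven by the force $r_2$, and $J_E$ bounds the work done by that force. We ask three questions.

---

**Q1:** *Can the loss be made arbitrarily small after shocks have formed?*

**Q2:** *Which flows are limits of minimizing sequences for $J$?*

**Q3:** *Do exact conservation of mass and control of the energy force the limit to be a solution?*

---

### Two motivating examples

First, replace a planar shock by a smooth profile in the variable $(x_1-st)/\varepsilon$. The residual has size $1/\varepsilon$ on a layer of width $\varepsilon$, so $J$ has size $1/\varepsilon$. This suggests that minimizing sequences cannot approach a shock. We shall see that they can when $d\ge2$.

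Second, the shear flow $\rho=1$, $u=V\zeta(x_2)e_1$ has zero residual for every smooth periodic $\zeta$. Suppose that $\zeta$ has size one and is supported on a set of measure $V^{-2}$. The moving gas then carries mass $V^{-2}$ and momentum $V^{-1}$, but its momentum flux has size one. As $V\to\infty$ it disappears in $L^1$ and leaves a stress behind.

This straight jet exerts no force on the surrounding gas, but a curved jet does. Our construction steers a short, finely layered jet so that it exerts a prescribed force on average. The pressure supplies the steering, and the residual stays small.

### Relation to existing work and contributions

The starting point is the paper of Esteve-Yagüe, Tsai and Osher [10]. They ask whether minimizing a residual leads to the intended solution. For a stationary scalar law with convex flux and transonic data, they prove that the infimum is positive and that minimizing sequences converge to a non-solution. For the scalar Cauchy problem, Kružkov's estimate [12] bounds the $L^1$ error by the $L^1$ residual, so any failure is visible in the loss. The growth of the residual across a smoothed shock is analyzed in [4, 17] and motivates the weak losses of [9]. These calculations concern single transition layers and do not determine the infimum for a system.

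Convex integration gives nonunique admissible weak solutions of the isentropic system for special smooth data [8] and for a dense set of data [5]. Mollifying a weak solution, however, gives a residual that is in general small only in negative norms. The closest antecedent for small *strong* residuals that we know is Shnirelman's work [22] on steering incompressible flows by forces small in $L^2$.

The main results are the following, for smooth periodic data without vacuum and every $T>0$.

- For $d\ge2$ and $\gamma>1$, we have $\inf_{\mathcal A}J=0$. A pair with $\rho\ge0$ is the $L^1$ limit of a minimizing sequence if and only if it satisfies the continuity equation with datum $\rho_0$ and has the total momentum of the data (Theorem 1).
- For $d=2,3$ and $1<\gamma\le1+2/d$, we have $\inf_{\mathcal A_0}J_E=0$, and the limits are exactly the dissipative solutions defined in Section 6.1 (Theorem 2). This range contains air, monatomic gases and two-dimensional shallow water.
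- In the same range, the second formulation recovers the smooth solution while it exists. If a piecewise smooth solution loses energy at a shock, then both that solution and non-solutions are limits (Corollary 1).
- For $\gamma=3$ and one-dimensional data past the breaking time, $\inf_{\mathcal A_0}J_E$ is positive. It becomes zero when the trial functions may use a second space dimension (Proposition 4).

Our sequences have velocities that are not uniformly bounded. We make no claim about uniformly bounded trial families or about the sequences that a particular optimizer produces.

Several ingredients are borrowed. The layered ansatz of Section 2 is a form of the large-amplitude shear waves of Serre [21] and Cheverry, Guès and Métivier [7]. Fast concentrated building blocks with temporal correctors come from convex integration [3, 6]. A single moving block that cancels a stress on time average appears in the work of Bruè, Colombo and Kumar [2]. Smoothing a generalized solution while retaining its energy inequality, with the resulting bound on $\gamma$, follows Chen, Vasseur and Yu [5]. The new step is Proposition 3, in which the jet follows curved tracks and exchanges energy with the surrounding gas, with an error that is small in $L^2$.

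## 2. Two-stream flows and smooth trial functions

We first allow two streams of gas to occupy the same place, and show that fine layering turns them into one smooth flow. Put $h(\rho):=\gamma\rho^{\gamma-1}/(\gamma-1)$. For a smooth pair,

$$
r_2=\rho\bigl(\partial_tu+u\cdot\nabla u+\nabla h(\rho)\bigr)+r_1u. \tag{1}
$$

We write $\ell[\rho,m](t):=\int_{\mathbb T^d}|r_2|^2/\rho\,dx$.

Let $O\subset Q$ be relatively open. A *two-stream flow* consists of

- smooth $n_0>0$ and $v_0$ on $Q$;
- $0\le n_1\in C_c^\infty(O)$ and smooth $v_1,g,\varphi$ on $O$, with $\nabla\varphi\ne0$;
- a smooth function $\beta(t)$.

We require $v_1=v_0$, $g=0$ and $\beta=0$ for small $t$, and

$$
\begin{gathered}
\partial_tn_0+\operatorname{div}(n_0v_0)=0,\qquad
\partial_tn_1+\operatorname{div}(n_1v_1)=\beta n_1,\\
\partial_t\varphi+v_0\cdot\nabla\varphi=\partial_t\varphi+v_1\cdot\nabla\varphi=0\quad\text{in }O.
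\end{gathered}\tag{2}
$$

With $n:=n_0+n_1$, its residual accelerations are

$$
\begin{aligned}
F_0&:=\partial_tv_0+v_0\cdot\nabla v_0+\nabla h(n)+\frac{n_1}{n_0}\,g\nabla\varphi,\\
F_1&:=\partial_tv_1+v_1\cdot\nabla v_1+\nabla h(n)-g\nabla\varphi+\beta v_1 .
\end{aligned}
$$

Thus the streams slide along the level sets of $\varphi$ and may exchange any force normal to them.

**Proposition 1** (Layering of two streams). *For every two-stream flow there are smooth pairs $(\rho^k,m^k)$, with $\rho^k>0$ and initial value $(n,nv_0)|_{t=0}$, such that $\rho^k\to n$ uniformly and*

$$
\ell[\rho^k,m^k]\to\int_{\mathbb T^d}\bigl(n_0|F_0|^2+n_1|F_1|^2\bigr)dx\quad\text{in }L^1(0,T),
$$

$$
\int_Q\frac{(r_1^k)^2}{\rho^k}\to\int_Q\beta^2n_1,\qquad
\int_Q|m^k-\rho^kv_0|\to\int_Qn_1|v_1-v_0| .
$$

*If $\beta\equiv0$, then $r_1^k\equiv0$.*

*Proof.* **Step 1: a continuum of streams.** Choose $\psi\in C_c^\infty(O)$ equal to one near $\operatorname{supp}n_1$. Choose smooth probability densities $\omega_0,\omega_1$ on $\mathbb T$ with disjoint supports, and a smooth $\zeta$ on $\mathbb T$ with $\zeta=i$ on $\operatorname{supp}\omega_i$. For $\lambda\in\mathbb T$ set

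$$
v:=v_0+\zeta(\lambda)\psi(v_1-v_0),\qquad
\sigma:=\zeta(\lambda)\psi\beta,\qquad
G_0:=\zeta(\lambda)\psi g\,n/n_0 .
$$

Each of these velocities transports $\varphi$ in $O$. For each $\lambda$, let $\nu>0$ solve $\partial_t\nu+\operatorname{div}(\nu v)=\sigma\nu$ with $\nu(0)=n(0)$. For $0<\kappa<1$, the function

$$
N:=(1-\kappa)(\omega_0n_0+\omega_1n_1)+\kappa\nu
$$

is a positive solution of the same equation. Define

$$
\bar\rho:=\int N\,d\lambda,\qquad G:=G_0-\frac1{\bar\rho}\int G_0N\,d\lambda,
$$

$$
F:=\partial_tv+v\cdot\nabla v+\nabla h(\bar\rho)-G\nabla\varphi+\sigma v .
$$

Then $\bar\rho(0)=n(0)$. As $\kappa\to0$, $\bar\rho\to n$ in $C^1$ and the mean subtracted from $G_0$ tends to $gn_1/n_0$. Hence, uniformly on $Q$,

$$
\begin{gathered}
\int N|F|^2d\lambda\to n_0|F_0|^2+n_1|F_1|^2,\\
\int N\sigma^2d\lambda\to\beta^2n_1,\qquad
\int N|v-v_0|\,d\lambda\to n_1|v_1-v_0| .
\end{gathered}\tag{3}
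$$

**Step 2: stacking the streams.** Fix $\kappa$. The map $\lambda\mapsto\Theta(t,x,\lambda):=\bar\rho^{-1}\int_0^\lambda N$ is a diffeomorphism of $\mathbb T$. A hat denotes a function expressed in the variable $\theta=\Theta$, and $\bar v,\bar\sigma$ denote the $\theta$-means of $\hat v,\hat\sigma$. Put $w:=\partial_t\Theta+v\cdot\nabla\Theta$. The chain rule and the identity $N\,d\lambda=\bar\rho\,d\theta$ give

$$
(\partial_t+\hat v\cdot\nabla+\hat w\,\partial_\theta)\hat v=(\partial_tv+v\cdot\nabla v)^{\wedge}, \tag{4}
$$

$$
\partial_t\bar\rho+\operatorname{div}(\bar\rho\hat v)+\partial_\theta(\bar\rho\hat w)=\bar\rho\hat\sigma .
$$

Average the last equation in $\theta$, subtract the average, and use $\hat w=0$ at $\theta=0$. This gives

$$
\partial_t\bar\rho+\operatorname{div}(\bar\rho\bar v)=\bar\rho\bar\sigma,\qquad
\bar\rho\hat w=H-\operatorname{div}B, \tag{5}
$$

where $B:=\int_0^\theta\bar\rho(\hat v-\bar v)$ and $H:=\int_0^\theta\bar\rho(\hat\sigma-\bar\sigma)$.

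Since $\hat G$ has mean zero, there is a unique periodic $\pi$ of mean zero with $h'(\bar\rho)\partial_\theta\pi=-\hat G$. Let $\Pi:=\int_0^\theta\pi$. The functions $B,H,\pi,\Pi$ are periodic in $\theta$. They vanish for small $t$ and outside $\operatorname{supp}\psi$.

**Step 3: the trial function.** Write $D=(\partial_0,\dots,\partial_d)$ with $\partial_0=\partial_t$, and introduce the space-time vectors

$$
\mathcal B:=(0,B)+\varepsilon\Pi\,(1,\bar v),\qquad
\mathcal N:=\bigl(0,\nabla\varphi/|\nabla\varphi|^2\bigr).
$$

They satisfy $\mathcal B\cdot D\varphi=0$ and $\mathcal N\cdot D\varphi=1$. Substitute $\theta=\varphi/\varepsilon$ and then define $U=(\rho^\varepsilon,m^\varepsilon)$ by

$$
U^i:=(\bar\rho,\bar\rho\bar v)^i+\varepsilon\sum_{j=0}^d\partial_j\bigl(\mathcal B^i\mathcal N^j-\mathcal N^i\mathcal B^j\bigr)+\varepsilon H\mathcal N^i .
$$

This pair is smooth on $Q$ and has the required initial value. The derivatives falling on $\theta$ contribute exactly $\partial_\theta\mathcal B^i$. Thus, with $u^\varepsilon=m^\varepsilon/\rho^\varepsilon$,

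$$
\rho^\varepsilon=\bar\rho+\varepsilon\pi+O(\varepsilon^2),\qquad u^\varepsilon=\hat v+O(\varepsilon).
$$

Here $O(\varepsilon^l)$ means $\varepsilon^l$ times a smooth function of $(t,x,\theta,\varepsilon)$, periodic in $\theta$. In particular $\rho^\varepsilon>0$ for small $\varepsilon$, and

$$
\nabla h(\rho^\varepsilon)=\nabla h(\bar\rho)-\hat G\nabla\varphi+O(\varepsilon).
$$

By antisymmetry, the sum in $U$ is divergence free in space-time. The first identity in (5) then gives $r_1=\bar\rho\hat\sigma+O(\varepsilon)$, with $r_1=0$ exactly when $\beta\equiv0$.

Antisymmetry also lets us move $\partial_i\varphi$ inside $\partial_j$. Using $\partial_\theta\mathcal B\cdot D\varphi=0$ and the second identity in (5), we obtain in $O$

$$
U\cdot D\varphi=\varepsilon\Bigl(H-\sum_j\partial_j\mathcal B^j\Bigr)=\varepsilon\bar\rho\hat w+O(\varepsilon^2).
$$

Hence $(\partial_t+u^\varepsilon\cdot\nabla)(\varphi/\varepsilon)=\hat w+O(\varepsilon)$. By (4) and (1),

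$$
r_2/\rho^\varepsilon=\hat F+O(\varepsilon).
$$

Since $\nabla\varphi\neq0$, the phase $\varphi/\varepsilon$ equidistributes modulo one at each fixed time. Therefore $\ell[\rho^\varepsilon,m^\varepsilon](t)$ converges boundedly to

$$
\iint\bar\rho|\hat F|^2d\theta\,dx=\iint N|F|^2d\lambda\,dx .
$$

In the same way, the other two quantities in the statement converge to the integrals of $N\sigma^2$ and $N|v-v_0|$. Now use (3) and take a diagonal sequence. ∎

## 3. Closed tracks and their stresses

Proposition 1 supplies only forces normal to the layers. A fast jet must therefore follow geodesics of its layers, to leading order. We now build enough such paths.

Write $y=(s,y_2,\dots,y_d)$, and let $B'_\delta$ be the ball of radius $\delta$ in $\mathbb R^{d-1}$. A *track* is a smooth immersion $\Gamma$ of a cylinder $\{s\in\mathcal I\}\times B'_{\delta_0}$, with $\mathcal I$ an interval, into $\mathbb R^d$ or $\mathbb T^d$, whose restriction to each slice $\{y_d=\text{const}\}$ is an isometric immersion. Then

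$$
\partial_i\Gamma\cdot\partial_j\Gamma=\delta_{ij},\qquad
\Gamma_{ss}\cdot\partial_j\Gamma=0\qquad(1\le i,j<d), \tag{6}
$$

the second identity following by differentiation of the first. A track is *closed* if it is periodic in $s$.

For each $\delta>0$, let $D_\delta:=(-\delta,0)\times B'_\delta$ and fix a probability density $\omega\in C_c^\infty(D_\delta)$. For $\delta\le\delta_0$, push forward the measures

$$
\Gamma_{ss}(se_1+z)\,\omega(z)\,dz
\qquad\text{and}\qquad
(\Gamma_s\otimes\Gamma_s)(se_1+z)\,\omega(z)\,dz
$$

under $z\mapsto\Gamma(se_1+z)$. Both images have smooth densities. Call the first density $K(s,x)$. For a closed track, let the *stress* $M_\Gamma(x)$ be the mean of the second over a period. It is positive semidefinite, and $\int\operatorname{tr}M_\Gamma=1$. Testing against a vector field and integrating by parts in $s$ shows that

$$
\text{the mean of }K(\cdot,x)\text{ over a period equals }\operatorname{div}M_\Gamma(x). \tag{7}
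$$

We call $M$ a *normalized stress* if it is a smooth, symmetric, positive definite matrix field on $Q$ with $\int\operatorname{tr}M(t,x)\,dx=1$ for every $t$.

**Proposition 2** (Approximation by tracks). *Let $d\ge2$, let $M$ be a normalized stress, and let $\eta>0$. There are $\delta_0,C_0>0$ with the following property. For each $\delta\le\delta_0$ there are times $0=t_0<\dots<t_{j_*}=T$ and closed tracks $\Gamma_j:\mathbb R\times B'_{\delta_0}\to\mathbb T^d$, $1\le j\le j_*$, with $\Gamma_j(y)=y$ for $|s|\le\delta_0$, such that*

$$
\|D\Gamma_j\|_{C^2}+\|(D\Gamma_j)^{-1}\|_{L^\infty}\le C_0,\qquad
\|M_{\Gamma_j}-M(t)\|_{C^1(\mathbb T^d)}\le\eta\quad(t_{j-1}\le t\le t_j).
$$

The point is that $C_0$ does not depend on $\delta$.

*Proof.* Call a track of finite length a *piece* if it agrees with an orientation-preserving rigid motion near each end. The *position* and *frame* at an end are the values of $\Gamma$ and $D\Gamma$ on the axis there. Pieces can be moved rigidly, and can be joined when positions and frames agree.

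**Step 1: planar pieces.** Let $c:[0,L]\to\mathbb R^2$ be a smooth unit-speed curve, straight near its ends, whose curvature $\kappa$ takes both signs. Let $\nu$ be its positively oriented normal. Choose a smooth $\psi_0>0$, equal to one near the ends, with $\int\kappa\psi_0=0$. Choose a smooth $\psi_1$, vanishing near the ends, with $\int\kappa\psi_1\ne0$.

At $(y_2,w)=(0,0)$, the length of the curve $c+(y_2\psi_0+w\psi_1)\nu$ has zero derivative in $y_2$ and nonzero derivative in $w$. The implicit function theorem gives $w(y_2)=O(y_2^2)$ for which the length is exactly $L$.

Parameterize these curves by arclength. The resulting map of $(s,y_2)$ is an immersion for small $y_2$, because $\psi_0>0$. It equals $c(s)+y_2\nu$ near both ends, because all the lengths are $L$. So it is a piece.

**Step 2: connections.** Let $e\perp e_d$ be a unit vector with $e\cdot e_1>0$. Extend a planar piece by its two rigid motions. Apply it in the plane spanned by $e$ and $e_d$, and apply the identity on the orthogonal complement. This map is isometric on each slice $\{y_d=\text{const}\}$. Its restriction to a long thin cylinder about the $e_1$-axis is a piece.

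This piece changes the frame by a rotation in the plane $(e,e_d)$ through the total turning angle of $c$, which is arbitrary. These rotations generate $SO(d)$, since the matrices $e\wedge e_d$ and their commutators span its Lie algebra. Any two frames can therefore be joined.

We can also prescribe the final position in $\mathbb T^d$. Pass through frames whose first vectors are $e_1,\dots,e_d$, and insert at each of them a straight piece of suitable length in $[1,2)$. Up to translation, the curved pieces used depend only on the initial and final frames.

**Step 3: small loops.** As in [16], write

$$
M=\sum_i\alpha_i(t,x)\,\tau_i\otimes\tau_i
$$

with finitely many unit vectors $\tau_i$ and smooth $\alpha_i\ge0$. Such a decomposition holds near each positive definite matrix, and a partition of unity makes it global. Note that $\sum_i\int\alpha_i\,dx=1$.

Given $\eta'>0$, take a closed planar curve that is straight at the origin with tangent $e_1$ and lies in the ball of radius $\eta'$. Choose it so that its curvature takes both signs and its tangent is $\pm e_1$ except on a fraction $\eta'$ of its length. A thin stadium with a small dent will do. Step 2 with $e=e_1$ turns it into a closed track. Rotate this track so that $e_1$ becomes $\tau_i$, and call its stress $M_i$.

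For all small $\delta$, $M_i$ is supported in the ball of radius $2\eta'$, has $L^1$ norm at most one, and satisfies $|\int M_i-\tau_i\otimes\tau_i|\le C\eta'$. Hence

$$
\Bigl\|\sum_i\alpha_i(t)*M_i-M(t)\Bigr\|_{C^1}\le C\eta',
$$

where $C$ depends only on $d$ and the $\alpha_i$. Fix $\eta'$ with $C\eta'\le\eta/4$. Fix the partition so that $M(t)$ varies by at most $\eta/4$ in $C^1$ on each interval.

Only finitely many frames now occur, namely the identity and the initial frames of the loops. The loops and all connections between their translates use finitely many curved pieces, up to translation. These pieces determine $\delta_0$ and $C_0$.

**Step 4: the itinerary.** Fix $\delta\le\delta_0$ and $j$. Since the $M_i$ are smooth, $\sum_i\alpha_i(t_j)*M_i$ lies within $\eta/4$ in $C^1$ of a finite sum

$$
\sum_lp_lM_{i_l}(\cdot-x_l)
$$

with positive rational weights adding to one. Let $k$ be an integer such that all $kp_l$ are integers. Start at the origin with the identity frame, go to each translated loop in turn, run around it $kp_l$ times, and return. Begin and end with straight pieces.

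The loops have equal lengths, and the connections do not depend on $k$. As $k\to\infty$, the stress of this closed track therefore converges in $C^1$ to the displayed sum. Take $k$ large. ∎

## 4. Removing a stress from the residual

We now let a jet run along these tracks. In the next statement, $a^2M$ is its averaged stress, $a^2/2$ its kinetic energy, and $\beta$ the relative rate at which mass is added to it.

**Proposition 3** (Realization of a stress by a jet). *Let $d\ge2$, $\gamma>1$, $(\rho,m)\in\mathcal A_0$ and $u=m/\rho$. Let $M$ be a normalized stress. Let $a\ge0$ and $\beta$ be smooth functions of time that vanish near $t=0$. Define*

$$
f:=r_2(\rho,m)+a^2\operatorname{div}M,\qquad
q:=\dot a+a\int_{\mathbb T^d}M:\nabla u\,dx+\tfrac12\beta a .
$$

*Then there are $(\rho^k,m^k)\in\mathcal A$ such that $\rho^k\to\rho$ uniformly, $m^k\to m$ in $L^1(Q)$, $r_1^k\to0$ in $L^2(Q)$, and*

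$$
\ell[\rho^k,m^k]\to\int_{\mathbb T^d}\frac{|f|^2}{\rho}\,dx+q^2\qquad\text{in }L^1(0,T).
$$

*If $\beta\equiv0$, the sequence lies in $\mathcal A_0$.*

*Proof.* We choose $\eta$ small, then $\delta$ small, then a speed $V$ large. Take the tracks of Proposition 2. Constants $C$ and $O(\cdot)$ may depend on the given functions and on $\eta$, but not on $\delta$ or $V$. We write $O_\delta$ when they also depend on $\delta$. Estimates are asserted for $V$ large in terms of $\eta$ and $\delta$, and $o(1)$ refers to $V\to\infty$.

Set

$$
A:=V^{3/5},\qquad \mu(t):=\exp\int_0^t\beta,\qquad c:=a/\sqrt\mu,\qquad b_*(t):=-\int M:\nabla u\,dx .
$$

Then $q=\sqrt\mu\,(\dot c-b_*c+\beta c)$.

**Step 1: the speed of the jet.** Let $b(t,s):=\int K(s,x)\cdot u(t,x)\,dx$, and solve

$$
\dot S=(A+Vc)e^{\xi},\qquad \dot\xi=b(t,S)-b_*(t),\qquad S(0)=\xi(0)=0. \tag{8}
$$

The track $\Gamma$ defining $K$ is laid while (8) is solved. In stage $j$ we repeat $\Gamma_j$ until the first lap completed after time $t_j$, and then change to $\Gamma_{j+1}$. The tracks agree for $|s|\le\delta_0$, so $\Gamma$ is smooth and, during stage $j$, $K$ is that of $\Gamma_j$.

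The function $b$ is an average of $\Gamma_{ss}\cdot u$, so $|b|\le C$. Consequently

$$
|\xi|+|\dot\xi|\le C,\qquad A/C\le\dot S\le CV,\qquad|\ddot S|\le CV .
$$

Differentiating (8) gives

$$
\ddot S-b\dot S+\beta\dot S=Ve^\xi q/\sqrt\mu+O(A). \tag{9}
$$

A lap takes time $O_\delta(1/A)$, so the stages converge to the intervals $[t_{j-1},t_j]$.

Let $Y(t,s)$ be smooth, and periodic in $s$ with mean zero. Let $w(t)$ be bounded in $C^1$ uniformly in $V$. Write $Y$ as the $s$-derivative of a periodic function and integrate by parts. Over any time interval,

$$
\int w(t)\,Y(t,S(t))\,dt=O_\delta\bigl(A^{-1}+VA^{-2}\bigr)=o(1). \tag{10}
$$

Put $\bar M(t):=M_{\Gamma_j}$ on $(t_{j-1},t_j]$. Applying (7) and (10) on each stage shows that $\xi$ converges uniformly to

$$
\bar\xi(t):=\int_0^t\!\!\int(M-\bar M):\nabla u\,dx\,dt' .
$$

**Step 2: the surrounding gas.** Define

$$
P(t,x):=V^{-2}\mu\dot S^2K(S(t),x),\qquad \bar P:=a^2e^{2\bar\xi}\operatorname{div}\bar M .
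$$

The factor $V^{-2}\mu\dot S^2$ is bounded in $C^1$ and tends uniformly to $a^2e^{2\bar\xi}$. Let $\bar P_V$ be a mollification of $\bar P$ in time at scale $1/V$, and set

$$
v_0:=u-\int_0^t\frac{P-\bar P_V}{\rho}\,dt' . \tag{11}
$$

Apply (7) and (10) to $K/\rho$ and its space derivatives. They show that $v_0\to u$ in $C([0,T];C^l(\mathbb T^d))$ for every $l$. Also $\partial_tv_0=O_\delta(1)$ and $v_0(0)=u(0)$.

Let $\Phi(t,\tau,x)$ be the position at time $t$ of the particle of $v_0$ that is at $x$ at time $\tau$. Then

$$
\Phi_\tau=-\Phi_x\,v_0(\tau,x),\qquad|\Phi_x-I|+|\Phi_{xx}|\le C|t-\tau|. \tag{12}
$$

**Step 3: the jet.** To start the jet from rest relative to the gas, let $\tilde S(t):=S\bigl(\chi_0(At)/A\bigr)$. Here $\chi_0$ is smooth and nondecreasing, $\chi_0=1$ on $[0,\frac12]$, and $\chi_0(t)=t$ for $t\ge2$. Thus $\tilde S$ is constant near $t=0$ and equals $S$ for $t\ge2/A$. Since $S(1/A)\to1$, for $\delta<\frac12$ and $z\in D_\delta$ we may define

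$$
Z:=\Gamma(\tilde S(t)e_1+z),\qquad \vartheta:=S^{-1}(\tilde S(t)+z_1),\qquad X(t,z):=\Phi(t,\vartheta,Z).
$$

In words, the front of the jet lays the track, the gas carries it, and the rest of the jet follows the carried track. Because $Z$ and $\vartheta$ depend on $t$ and $z_1$ only through $\tilde S(t)+z_1$, we have exactly

$$
\partial_tX=v_0(t,X)+\dot{\tilde S}\,\partial_{z_1}X. \tag{13}
$$

We have $|t-\vartheta|+|\partial_{z_1}\vartheta|\le C/A$ and $|\partial_{z_1}^2\vartheta|\le CV/A^3$. Hence $X-Z=o(1)$ in $C^1(D_\delta)$, and $D_z^2X$ is bounded. On the convex set $D_\delta$, the matrix $D_zX$ stays within $C\delta$ of $D\Gamma(\tilde Se_1)$, whose inverse is bounded by $C_0$. For small $\delta$, each $X(t,\cdot)$ is therefore an embedding into $\mathbb T^d$ with $|(D_zX)^{-1}|\le C$.

On $O:=\{(t,X(t,z)):0\le t\le T,\ z\in D_\delta\}$ define

$$
v_1(t,X):=\partial_tX,\qquad\varphi(t,X):=z_d,\qquad
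n_1(t,X):=\frac{\mu(t)\,\omega(z)}{V^2|\det D_zX|}.
$$

Then $\|n_1(t)\|_{C^1}=O_\delta(V^{-2})$. Let $n_0$ solve the continuity equation with velocity $v_0$ and initial value $\rho_0-n_1(0)$. Both $n_0$ and $n=n_0+n_1$ tend to $\rho$ in $C([0,T];C^1(\mathbb T^d))$.

All the equations (2) hold. In particular $v_0$ transports $\varphi$, because $(v_1-v_0)\cdot\nabla\varphi=0$ by (13). For small $t$ we have $v_1=v_0$, and $(n,nv_0)$ takes the data $(\rho_0,m_0)$.

Define $g\nabla\varphi$ to be the component of $\partial_t^2X$ normal to the level sets of $\varphi(t,\cdot)$, multiplied by a time cutoff with values in $[0,1]$. The cutoff vanishes near $t=0$ and equals one for $t\ge2/A$. We now have a two-stream flow.

**Step 4: the residual of the jet.** Let $t\ge2/A$ and $\Lambda:=\dot S(t)$. On $[\vartheta,t]$ we have $|\dot S-\Lambda|\le CV/A=o(A)$. With dots denoting $t$-derivatives, it follows that

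$$
0\le t-\vartheta\le2\delta/\Lambda,\qquad\dot\vartheta=\Lambda/\dot S(\vartheta)=1+o(1),\qquad\ddot\vartheta=O(V/A).
$$

The chain rule gives

$$
\begin{aligned}
\ddot X={}&\Phi_x\ddot Z+\Phi_{xx}[\dot Z,\dot Z]+2(\Phi_{tx}+\dot\vartheta\,\Phi_{\tau x})\dot Z+\Phi_\tau\ddot\vartheta\\
&+\Phi_{tt}+2\dot\vartheta\,\Phi_{t\tau}+\dot\vartheta^2\Phi_{\tau\tau}.
\end{aligned}\tag{14}
$$

Here $\dot Z=\Lambda\Gamma_s$ and $\ddot Z=\Lambda^2\Gamma_{ss}+\ddot S\,\Gamma_s=O(\Lambda^2)$. By (12), $\Phi_x-I$ and $\Phi_{xx}$ are $O(\delta/\Lambda)$. Also $\Phi_{tx}=\nabla u(t,Z)+o(1)$ and $\Phi_{\tau x}=-\nabla u(t,Z)+o(1)$, so the third term is $o(V)$. The fourth is $O(V/A)$, and the second line is $O_\delta(1)$. Thus

$$
\ddot X=\Lambda^2\Gamma_{ss}+\ddot S\,\Gamma_s+O(\delta V). \tag{15}
$$

The tangent space of a level set of $\varphi(t,\cdot)$ is spanned by $\partial_{z_j}X$, $1\le j<d$. By (12),

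$$
\partial_{z_1}X=\Phi_x\Bigl(\Gamma_s-\frac{v_0(\vartheta,Z)}{\dot S(\vartheta)}\Bigr)=\Gamma_s-\frac{u(t,Z)}\Lambda+O\Bigl(\frac\delta\Lambda\Bigr),
$$

and $\partial_{z_j}X=\partial_j\Gamma+O(\delta/\Lambda)$ for $1<j<d$. These vectors are orthonormal up to $o(1)$. When we pair them with (15), the terms of order $\Lambda^2$ vanish by (6). Since $\Gamma_{ss}\cdot u(t,Z)=b(t,S)+O(\delta)$, we obtain

$$
\ddot X\cdot\partial_{z_1}X=\ddot S-\Lambda b+O(\delta V),\qquad
\ddot X\cdot\partial_{z_j}X=O(\delta V)\quad(1<j<d).
$$

Therefore

$$
\ddot X-g\nabla\varphi=(\ddot S-\Lambda b)\Gamma_s+O(\delta V). \tag{16}
$$

Now $\nabla h(n)=O(1)$, and $v_1=\Lambda\Gamma_s+O(1)$ by (13). Equations (9) and (16) give $F_1=Ve^\xi q\mu^{-1/2}\Gamma_s+O(\delta V)$. The jet has mass $\mu V^{-2}$, so

$$
\int n_1|F_1|^2dx=e^{2\bar\xi}q^2+O(\delta)\qquad(t\ge2/A). \tag{17}
$$

For $t\le2/A$ we have $\dot{\tilde S}=O(A)$, $\ddot{\tilde S}=O(A^2)$, $\dot\vartheta=O(1)$ and $\ddot\vartheta=O(A)$. Then (14) gives $|\ddot X|+|F_1|=O(A^2)$. This interval contributes $O(A^3/V^2)=O(V^{-1/5})$ to $\int_Qn_1|F_1|^2$.

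**Step 5: the residual of the surrounding gas.** For $t\ge2/A$, (15) and (16) give $g\nabla\varphi=\Lambda^2\Gamma_{ss}+O(V)$. Since $X-Z=o(1)$ in $C^1(D_\delta)$, the definitions of $n_1$ and $K$ yield

$$
n_1g\nabla\varphi=P+o(1)
$$

uniformly. This also holds for $t\le2/A$, where both terms are $O_\delta(A^2/V^2)$. By (11), the term $P$ cancels in $F_0$:

$$
F_0=\bigl(r_2(\rho,m)+\bar P_V\bigr)/\rho+o(1).
$$

Hence $\int n_0|F_0|^2dx\to\int|r_2(\rho,m)+\bar P|^2/\rho\,dx$ in $L^1(0,T)$.

**Step 6: conclusion.** By Proposition 2,

$$
\|\bar\xi\|_{L^\infty}+\|r_2(\rho,m)+\bar P-f\|_{L^\infty}\le C'\eta\qquad(\eta\le1),
$$

with $C'$ independent of $\eta$ and $\delta$. Moreover $\int_Qn_1|v_1-v_0|=O(1/V)$ and $\int_Q\beta^2n_1=O(V^{-2})$. Choose $\eta$, $\delta$ and $V$ in this order, combine (17) with Step 5, and apply Proposition 1. A diagonal sequence has all the stated properties. ∎

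## 5. The standard residual functional

Removing mass from the jet at fixed momentum raises its energy. This costs almost nothing in $J$, because the jet has almost no mass. The function $\beta$ can therefore be used to cancel $q$.

**Theorem 1** (Limits of minimizing sequences). *Let $d\ge2$, $\gamma>1$ and $T>0$, and let $\rho_0>0$ and $m_0$ be smooth. Then:*

(i) (Infimum) *$\inf_{\mathcal A}J=0$.*

(ii) (Limits) *A pair $(\rho,m)\in L^1(Q)$ is the $L^1(Q)$ limit of a sequence in $\mathcal A$ with $J\to0$ if and only if $\rho\ge0$, the continuity equation holds in the weak sense with initial value $\rho_0$, and*

$$
\int_{\mathbb T^d}m(t,x)\,dx=\int_{\mathbb T^d}m_0\,dx\qquad\text{for almost every }t.
$$

*Proof.* The conditions in (ii) are necessary, because the weak continuity equation is linear and $\frac d{dt}\int m^k\,dx=\int r_2^k\,dx$. Let $\bar m:=\int m_0\,dx$. The time-independent pair $(\rho_0,\bar m)$ satisfies the conditions, so (i) will follow from their sufficiency.

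**Step 1: smooth limits.** Let $(\rho,m)\in\mathcal A_0$ have constant total momentum. Then $r_2(t,\cdot)$ has mean zero, and Fourier series give a smooth $w$ with $\operatorname{div}(\nabla w+\nabla w^T)=-r_2$. For a large constant $a_0$,

$$
M:=a_0^{-2}(\nabla w+\nabla w^T)+I/d
$$

is a normalized stress, and $a_0^2\operatorname{div}M=-r_2$.

Fix a small $t_0>0$. Let $\zeta_1,\zeta_2$ be smooth nondecreasing functions with

$$
\zeta_1=0\text{ near }0,\quad\zeta_1=1\text{ on }[t_0/2,T],\qquad
\zeta_2=0\text{ on }[0,t_0/2],\quad\zeta_2=1\text{ on }[t_0,T].
$$

For $0<\varepsilon<a_0$, choose a smooth nondecreasing $a$ with $a=\varepsilon\zeta_1$ on $[0,t_0]$ and $a=a_0$ on $[2t_0,T]$. Put

$$
\beta:=-2\zeta_2\Bigl(\frac{\dot a}a+\int M:\nabla u\,dx\Bigr),
$$

understood as zero on $[0,t_0/2]$. In Proposition 3 we then have

$$
q=(1-\zeta_2)\Bigl(\dot a+a\int M:\nabla u\,dx\Bigr),\qquad f=(1-a^2/a_0^2)\,r_2 .
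$$

Thus $q=O(\varepsilon)$ for fixed $t_0$, while $|f|\le|r_2|$ and $f=0$ for $t\ge2t_0$. The densities supplied by Proposition 3 converge uniformly to $\rho$, so $\ell$ controls the unweighted momentum residual. Taking $t_0$ small and then $\varepsilon$ small shows that $(\rho,m)$ is the $L^1$ limit of a sequence with $J\to0$.

**Step 2: general limits.** We use the following correction of initial data. Fix a smooth $\chi$ with values in $[0,1]$, equal to one near $0$ and to zero on $[1,\infty)$. Let $(\rho',m')$ be a smooth solution of the continuity equation with total mass $\int\rho_0$. Then

$$
\begin{gathered}
(\rho'-\operatorname{div}W,\ m'+\partial_tW),\\
W:=\chi(t/t_0)\bigl[\nabla\Delta^{-1}(\rho'(0)-\rho_0)+t\,(m_0-m'(0))\bigr],
\end{gathered}\tag{18}
$$

solves the continuity equation and takes the data $(\rho_0,m_0)$.

Now let $(\rho,m)$ satisfy the conditions in (ii). Extend it by $(\rho_0,\bar m)$ for $t<0$, which preserves the continuity equation. Convolve with a time mollifier supported in $(t_0,2t_0)$ and with the heat kernel of $\mathbb T^d$ at time $t_0$. The result $(\rho',m')$ is smooth on $Q$, has positive density and total momentum $\bar m$, and tends to $(\rho,m)$ in $L^1$ as $t_0\to0$.

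On $[0,t_0]$, $m'=\bar m$ and $\rho'$ is a mollification of $\rho_0$. Hence $W$ has mean zero, $\operatorname{div}W\to0$ uniformly, and $\partial_tW\to0$ in $L^1$. For small $t_0$, the pair (18) satisfies the hypotheses of Step 1, and it tends to $(\rho,m)$ in $L^1$. A diagonal argument completes the proof. ∎

**Example 1** (A gas at rest, and neural networks). For $\rho_0=1$ and $m_0=0$, the solution is constant. Yet Theorem 1 gives a sequence with $J\to0$ that converges to

$$
\rho=1,\qquad m=t\sin(2\pi x_2)\,e_1 .
$$

So no bound on the $L^1$ error that tends to zero with $J$ holds on $\mathcal A$, even here.

Theorem 1 remains true for the trial functions $\rho=\rho_0e^{t\Psi_1}$, $m=m_0+t\Psi_2$, where $\Psi_1,\Psi_2$ range over shallow $\tanh$ networks of all finite widths in the inputs $(t,\cos2\pi x_i,\sin2\pi x_i)$. Indeed, every element of $\mathcal A$ has this form with smooth $\Psi_1,\Psi_2$. The networks approximate smooth functions in $C^1$ [18], and $J$ is continuous on $\mathcal A$ in the $C^1$ norm.

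## 6. Exact conservation of mass

### 6.1. Energy control and dissipative solutions

Let

$$
E(\rho,m):=\int_{\mathbb T^d}\Bigl(\frac{|m|^2}{2\rho}+\frac{\rho^\gamma}{\gamma-1}\Bigr)dx,\qquad E_0:=E(\rho_0,m_0),
$$

with $|m|^2/\rho$ extended lower semicontinuously to $\rho=0$. On $\mathcal A_0$ we have $\dot E=\int u\cdot r_2\,dx$, so $|\dot E|\le\sqrt{2E\ell}$. Hence

$$
\sup_t\bigl|\sqrt{E(t)}-\sqrt{E_0}\bigr|\le\sqrt{TJ_E},\qquad
\|r_2\|_{L^1(Q)}^2\le2TJ_E\int\rho_0\,dx. \tag{19}
$$

The jet can now use only the energy that the rest of the flow gives up.

We call $(\rho,m)\in L^1(Q)$, with $\rho\ge0$, a *dissipative solution* if there is a weakly measurable family of positive semidefinite matrix-valued measures $\mathfrak R(t)$ such that

$$
\partial_t\rho+\operatorname{div}m=0,\qquad
\partial_tm+\operatorname{div}\bigl(\mathbb F(\rho,m)+\mathfrak R\bigr)=0 \tag{20}
$$

hold in the weak sense with data $(\rho_0,m_0)$, and

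$$
E(\rho,m)(t)+\tfrac12\operatorname{tr}\mathfrak R(t)(\mathbb T^d)\le E_0\qquad\text{for almost every }t. \tag{21}
$$

Weak solutions with $E(t)\le E_0$ are the case $\mathfrak R=0$. We record three standard facts.

*Convexity.* In terms of the total flux $\mathbb G:=\mathbb F(\rho,m)+\mathfrak R$, the left side of (21) is

$$
\tfrac12\operatorname{tr}\mathbb G(t)(\mathbb T^d)+\Bigl(\frac1{\gamma-1}-\frac d2\Bigr)\int\rho^\gamma dx. \tag{22}
$$

This is convex in $(\rho,\mathbb G)$ when $\gamma\le1+2/d$. The condition $\mathbb G\ge\mathbb F(\rho,m)$ is convex too, since $e\cdot\mathbb F(\rho,m)e$ is convex for each vector $e$.

*Existence.* Let $d\le3$ and $\gamma>1$. Breit, Feireisl and Hofmanová [1, Definition 2.1 and Theorem 2.5] construct, for all finite-energy data, a global solution of (20) with $\mathfrak R=\mathfrak R_c+\mathfrak pI$ and

$$
E+\tfrac12\operatorname{tr}\mathfrak R_c(\mathbb T^d)+\frac{\mathfrak p(\mathbb T^d)}{\gamma-1}\le E_0 .
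$$

Here $\mathfrak R_c\ge0$ and $\mathfrak p\ge0$ collect their oscillation and concentration defects in the convective term and in the pressure. If $\gamma\le1+2/d$, this inequality implies (21).

*Weak–strong uniqueness* (cf. [11]). Let $(\tilde\rho,\tilde u)$ be a smooth solution with positive density and the same data. Put $\Sigma:=\rho^\gamma-\tilde\rho^\gamma-\gamma\tilde\rho^{\gamma-1}(\rho-\tilde\rho)\ge0$ and

$$
\mathcal E(t):=\int\Bigl(\tfrac12\rho|u-\tilde u|^2+\frac\Sigma{\gamma-1}\Bigr)dx+\tfrac12\operatorname{tr}\mathfrak R(t)(\mathbb T^d).
$$

Test the two equations in (20) with $\frac12|\tilde u|^2-h(\tilde\rho)$ and $\tilde u$, and use (21). For almost every $t$,

$$
\mathcal E(t)\le-\int_0^t\!\!\int\bigl(\rho(u-\tilde u)\otimes(u-\tilde u)+\Sigma I+\mathfrak R\bigr):\nabla\tilde u\le C\int_0^t\mathcal E .
$$

So the two solutions agree, and $\mathfrak R=0$, as long as the smooth one exists.

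**Theorem 2** (Limits under energy control). *Let $d\in\{2,3\}$, $1<\gamma\le1+2/d$ and $T>0$, and let $\rho_0>0$ and $m_0$ be smooth. Then:*

(i) (Approximation) *Every dissipative solution is the $L^1(Q)$ limit of a sequence in $\mathcal A_0$ with $J+J_E\to0$.*

(ii) (Compactness) *Every sequence in $\mathcal A_0$ with $J_E\to0$ has a subsequence that converges weakly in $L^1(Q)$ to a dissipative solution.*

(iii) (Small forces) *$\inf_{\mathcal A_0}(J+J_E)=0$. In particular, for each $\varepsilon>0$ there is a smooth force with $L^2(Q)$ norm less than $\varepsilon$ under which the Euler equations, with data $(\rho_0,m_0)$, have a smooth solution without vacuum on $[0,T]$.*

*Proof.* (i) The data have a smooth solution with positive density on some interval $[-2t_0,2t_0]$, with $2t_0<T$ [14]. The given dissipative solution agrees with it on $[0,2t_0]$. Extend the dissipative solution by the smooth one to negative times.

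Convolve $(\rho,m,\mathbb G)$ with a time mollifier supported in $(0,\varepsilon)$ and with the heat kernel at time $\varepsilon$. The result $(\rho^\varepsilon,m^\varepsilon,\mathbb G^\varepsilon)$ is smooth on $Q$, has positive density, and satisfies $(\rho^\varepsilon,m^\varepsilon)\to(\rho,m)$ in $L^1$. Set

$$
R^\varepsilon:=\mathbb G^\varepsilon-\mathbb F(\rho^\varepsilon,m^\varepsilon).
$$

By Jensen's inequality and (22), $R^\varepsilon\ge0$, and $(\rho^\varepsilon,m^\varepsilon,R^\varepsilon)$ satisfies (20) and (21) for all $t$, though with slightly different initial values.

Fix $\alpha>0$. Define $a_0(t)\ge\alpha$, $\kappa(t)$ and $M$ by

$$
E(\rho^\varepsilon,m^\varepsilon)+\tfrac12a_0^2=E_0+\tfrac12\alpha^2,\qquad
a_0^2M=R^\varepsilon+\kappa I,\qquad\int\operatorname{tr}M\,dx=1. \tag{23}
$$

Inequality (21) gives $\kappa\ge\alpha^2/d$, so $M$ is a normalized stress. By (20), $r_2(\rho^\varepsilon,m^\varepsilon)+a_0^2\operatorname{div}M=0$. Consequently $\dot E=a_0^2\int M:\nabla u^\varepsilon$, and differentiating (23) gives

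$$
\dot a_0+a_0\int M:\nabla u^\varepsilon\,dx=0 .
$$

These are the identities $f=0$ and $q=0$ of Proposition 3, with $\beta=0$.

It remains to adjust the initial values. Replace $(\rho^\varepsilon,m^\varepsilon)$ by its correction (18), and put $a:=(1-\chi(t/t_0))a_0$. Nothing changes for $t\ge t_0$, so $f=q=0$ there.

On $[0,t_0]$, as $\varepsilon\to0$, the pair $(\rho^\varepsilon,m^\varepsilon)$ tends to the smooth solution with all derivatives. In the same sense,

$$
R^\varepsilon\to0,\qquad W\to0,\qquad a_0\to\alpha,\qquad M\to I/d .
$$

The corrected pair therefore lies in $\mathcal A_0$ for small $\varepsilon$. Moreover $f\to0$ and $q\to-\alpha\chi'(t/t_0)/t_0$ uniformly.

Apply Proposition 3 with $\beta=0$. For fixed $\varepsilon$ and $\alpha$, the resulting densities are uniformly bounded, so the contribution of $[t_0,T]$ to $J+J_E$ tends to zero. On $[0,t_0]$ their limit is bounded independently of $\varepsilon$ and $\alpha$. Hence $\limsup_k(J+J_E)\le C\alpha^2$ once $\varepsilon$ is small in terms of $\alpha$, with $C$ independent of both. Let $\alpha,\varepsilon\to0$ and take a diagonal sequence.

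(ii) By (19), the energies tend uniformly to $E_0$, and $r_2^k\to0$ in $L^1$. Thus $\rho^k$, $m^k$ and $\mathbb F(\rho^k,m^k)$ are bounded, uniformly in time, in $L^\gamma$, $L^{2\gamma/(\gamma+1)}$ and $L^1$ respectively. Pass to weak limits $\rho,m,\mathbb G$ along a subsequence, the last in the sense of measures.

The linear equations pass to the limit. By convexity and lower semicontinuity, $\mathfrak R:=\mathbb G-\mathbb F(\rho,m)\ge0$, and (22) is at most $E_0$ for almost every $t$.

(iii) Apply (i) to the solution provided by [1]. The force is $r_2$. ∎

### 6.2. Before and after a shock

**Corollary 1** (Loss of selection). *Under the hypotheses of Theorem 2, consider minimizing sequences for $J_E$ in $\mathcal A_0$.*

(i) *If there is a smooth solution with positive density on $[0,T]$, every minimizing sequence converges to it weakly in $L^1$.*

(ii) *Every weak solution with $E(t)\le E_0$ almost everywhere is the $L^1$ limit of a minimizing sequence.*

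(iii) *Suppose that such a solution satisfies $E(t)\le E_0-\alpha$, with $\alpha>0$, almost everywhere on an open interval $\mathcal I$. Suppose also that it is smooth with positive density on a nonempty open set $\mathcal U\subset\mathcal I\times\mathbb T^d$. Then some minimizing sequence converges in $L^1$ to a pair that is not a weak solution.*

*Proof.* Parts (i) and (ii) follow from Theorem 2 and weak–strong uniqueness.

For (iii), choose a spatially divergence-free $w_1\in C_c^\infty(\mathcal U)$ with $\Delta w_1(t_1,x_1)\ne0$ at some point. Set $w:=(t-t_1)w_1$, $m':=m+\varepsilon\Delta w$, and

$$
\mathfrak R:=\frac\alpha d\mathbf 1_{\mathcal I}(t)\,I-\varepsilon\,\partial_t(\nabla w+\nabla w^T)-\frac{m'\otimes m'-m\otimes m}\rho .
$$

The last two terms are $O(\varepsilon)$ and are supported in $\mathcal U$. The triple $(\rho,m',\mathfrak R)$ satisfies (20). For small $\varepsilon>0$ it also satisfies $\mathfrak R\ge0$ and (21), so Theorem 2(i) applies. The momentum residual of $(\rho,m')$ is smooth near $(t_1,x_1)$ and equals $\varepsilon\Delta w_1\ne0$ at that point. ∎

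Part (iii) applies to any piecewise smooth admissible solution that loses energy at a shock. An $L^1$ penalty on the local energy balance does not remove these limits. On $\mathcal A_0$ the residual of that balance is $u\cdot r_2$, and its $L^1$ norm is at most $\int_0^T\sqrt{2E\ell}\,dt$, which tends to zero with $J_E$.

### 6.3. The effect of the dimension

The layers need a transverse direction. The next result shows that the conclusion needs one too, using the kinetic formulation for $\gamma=3$ [13].

**Proposition 4** (A gap that closes in two dimensions). *Let $\gamma=3$, and let $\rho_0>0$ and $u_0$ be smooth on $\mathbb T$. Put $w_\pm:=u_0\pm\sqrt3\rho_0$, and assume that $1+T\min w_\pm'<0$ for one of the signs. Then:*

(i) *In one dimension, $\inf_{\mathcal A_0}J_E>0$.*

(ii) *For the data $\rho_0(x_1)$ and $(\rho_0u_0)(x_1)e_1$ on $\mathbb T^d$, $d\ge2$, we have $\inf_{\mathcal A_0}J_E=0$.*

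*Proof.* (i) On $\mathcal A_0$, both functions $W=u\pm\sqrt3\rho$ satisfy $W_t+WW_x=r_2/\rho$. Hence the indicator $\phi(t,x,v)$ of $\{|v-u|\le\sqrt3\rho\}$ solves

$$
\partial_t\phi+v\,\partial_x\phi+\partial_v(\phi\,r_2/\rho)=0 .
$$

Suppose that $J_E\to0$ along a sequence. Then $\|\phi\,r_2/\rho\|_{L^1}=2\sqrt3\|r_2\|_{L^1}\to0$ by (19). Test the equation with $\zeta(x+(T-t)v,v)$ for $\zeta\in C_c^\infty$. This shows that $\phi(T)$ converges weakly to the indicator of

$$
\{(x,v):\ w_-(x-Tv)\le v\le w_+(x-Tv)\}.
$$

Weak convergence of indicators to an indicator is strong in $L^1_{\rm loc}$. Almost every vertical section of this set is therefore an interval, up to a null set.

In the variable $y=x-Tv\in\mathbb R$, the section is $\{X_-(y)\le x\le X_+(y)\}$, where $X_\pm(y):=y+Tw_\pm(y)$. Suppose that $X_+$ decreases somewhere; the other case is symmetric. Since $X_+(y)\to\infty$ as $y\to\infty$, there are $y_1<y_2<y_3$ with

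$$
X_+(y_3)=X_+(y_1),\qquad 0<X_+(y_1)-X_+(y_2)<\min(X_+-X_-).
$$

For every $x\in(X_+(y_2),X_+(y_1))$, the section contains neighborhoods of $y_1$ and $y_3$ and misses a neighborhood of $y_2$. This is a contradiction.

(ii) In one dimension $\gamma=3$ equals $1+2/d$. So a one-dimensional dissipative solution exists, and $(\rho^\varepsilon,m^\varepsilon,R^\varepsilon)$ can be constructed from it as in the proof of Theorem 2(i). Regard $(\rho^\varepsilon,m^\varepsilon e_1,R^\varepsilon e_1\otimes e_1)$ as fields on $\mathbb T^d$. They still satisfy the equations (20) and the inequality (21). From (23) onward, that proof uses only $d\ge2$ and $\gamma>1$. ∎

## 7. Conclusion

In the scalar problem of [10], residual minimization fails with a positive loss. For the periodic isentropic Euler equations in two or more dimensions, it can fail while the loss tends to zero. Under the standard functional, the limit retains only the continuity equation and the total momentum.

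For $d=2,3$ and $\gamma\le1+2/d$, exact conservation of mass and the energy weight restore convergence while the solution is smooth. After a shock, the dissipated energy can be stored in a jet that is invisible in $L^1$ and then used to alter the flow. The physical solution remains a possible limit, but the loss does not distinguish it from the other dissipative solutions.

Large values are essential to this mechanism: if a minimizing sequence converges in $L^1$ with uniformly bounded density and velocity, its limit is a weak solution. We have not determined whether the infimum vanishes past a shock under such bounds, for residuals measured in $L^p$ with $p>2$, or in $\mathcal A_0$ for general data when $\gamma>1+2/d$.
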